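# A short convergence proof for the affine-convex extrapolation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, Combettes, and Kruk devised an extrapolated block-iterative algorithm for finding a common point of countably many intersecting closed convex sets in a Hilbert space, some of which are affine. We show that each of its iterations consists of two ordinary relaxed projections, one onto an affine subspace and one onto a half-space. This yields a short, self-contained proof of their main theorem in full. Every orbit is Fejér monotone and has four summability properties. It converges weakly to a solution under their conditions: bounds on the parameters, bounded gaps between the uses of each set, and a demiclosedness-type property of the operators.

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $(S_i)_{i\in I}$ is a countable family of closed convex subsets of $\mathcal H$ with nonempty intersection. We consider the problem

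$$\text{find } x\in S=\bigcap_{i\in I}S_i. \tag{1.1}$$

Write $P_C$ for the projector onto a nonempty closed convex set $C$ and $d_C$ for the distance to $C$. The basic step for solving (1.1) is the relaxed projection [1, 3]

$$x\mapsto x+\lambda(P_Cx-x),\quad\text{where } C\supset S \text{ and } 0<\lambda<2. \tag{1.2}$$

Extrapolated methods allow coefficients larger than $2$. Merzlyakov [14] and Pierra [16] used them with averages of projections, and Combettes [10] with averages of $\mathfrak T$-class operators over varying blocks. For a closed affine subspace $A$ and a closed convex set $B$ that meets it, another extrapolation [12, 16] starts from $x_0\in A$ and, while $x_n\notin B$, sets

$$x_{n+1}=x_n+K_n(P_AP_Bx_n-x_n),\quad\text{where } K_n=\frac{\|P_Bx_n-x_n\|^2}{\|P_AP_Bx_n-x_n\|^2}. \tag{1.3}$$

Bauschke, Combettes, and Kruk [5] nested the two extrapolations in one algorithm, a variant of which was later used for best approximation [11]. Their main result is [5, Theorem 3.3]. Its proof rests on an operator calculus: they determine the fixed points of compositions [5, Proposition 2.5], show that affine extrapolation preserves the class $\mathfrak T$ [5, Theorem 2.8], and carry this over to averages through a product space [5, Corollary 2.12]. A separate expansion of the nested iteration then gives the main estimate.

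The aim of this paper is to replace that development with one observation: *an iteration of the algorithm of [5] is two steps of type (1.2)*. The two extrapolation factors multiply out to the coefficient in the formula for the projection onto a single half-space. The textbook inequality for (1.2), applied twice, then gives Fejér monotonicity, and its two decrements are exactly the terms of the first two series in the theorem. The other two series are handled by Pythagoras' theorem.

Reading an extrapolated step as a projection onto an auxiliary set is an old idea. For averages it underlies [14, 16] and the surrogate methods of Kiwiel [13]; see [9] for a recent product space treatment. The two closest results are the following. Behling, Bello-Cruz, and Santos [6, Lemmas 3 and 5] identify a circumcentered-reflection step for two sets in $\mathbb R^N$, taken from a point of the affine set, with the projection onto the intersection of that set and a half-space. Cegielski, Gibali, Reich, and Zalas [8, Lemma 2.13] interpret an extrapolated Landweber step as the projection onto the preimage of a half-space, and our second step is of this kind. We have not found in the literature the factorization of the full iteration of [5], in which the affine subspace varies and need not contain the iterate.

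Section 2 collects the standard facts we need. Section 3 contains the factorization and the proof of the theorem. Section 4 notes that the same proof allows a wider range of relaxations.

## 2 Relaxed projections

**Definition 2.1** [4] An operator $T\colon\mathcal H\to\mathcal H$ is in the class $\mathfrak T$ if $\langle y-Tx\mid x-Tx\rangle\le0$ for all $x\in\mathcal H$ and $y\in\operatorname{Fix}T$. Equivalently,

$$(\forall x\in\mathcal H)(\forall y\in\operatorname{Fix}T)\quad\langle y-x\mid Tx-x\rangle\ge\|Tx-x\|^2. \tag{2.1}$$

By the projection theorem, projectors are in $\mathfrak T$. We also use two elementary formulas. If $A$ is a closed affine subspace, $U=A-A$, $x\in\mathcal H$, and $z=P_Ax$, then

$$x-z\perp U\quad\text{and}\quad(\forall u\in\mathcal H)\ \ P_A(z+u)=z+P_Uu. \tag{2.2}$$

If $H=\{h\in\mathcal H\mid\langle h-z\mid v\rangle\ge\sigma\}$, where $v\ne0$ and $\sigma\ge0$, then

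$$x-z\perp v\quad\Rightarrow\quad P_Hx=x+\frac{\sigma}{\|v\|^2}v. \tag{2.3}$$

The next two lemmas are classical; see [1, 3] for the first and [7, 15] for the second.

**Lemma 2.2** *Let $C\subset\mathcal H$ be closed and convex, let $y\in C$, $x\in\mathcal H$, and $\lambda\ge0$. Then*

$$\|x+\lambda(P_Cx-x)-y\|^2\le\|x-y\|^2-\lambda(2-\lambda)d_C^2(x).$$

*Proof.* Expand the square and apply (2.1) to $P_C$. $\square$

**Lemma 2.3** *Suppose that $(\|x_n-y\|)_{n\in\mathbb N}$ is nonincreasing for every $y\in S$, and that every weak sequential cluster point of $(x_n)_{n\in\mathbb N}$ lies in $S$. Then $(x_n)_{n\in\mathbb N}$ converges weakly to a point in $S$.*

*Proof.* The sequence is bounded, so it suffices to show that any two such cluster points $y$ and $y'$ coincide. Since $\|x_n-y'\|^2-\|x_n-y\|^2$ converges, so does $\langle x_n\mid y-y'\rangle$. Its limit equals both $\langle y\mid y-y'\rangle$ and $\langle y'\mid y-y'\rangle$, whence $y=y'$. $\square$

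## 3 The extrapolation algorithm as a projection method

Let $I'\subset I$ be a nonempty set of indices for which $S_i$ is an affine subspace. For $i\in I'$, put $P_i=P_{S_i}$.

### 3.1 The algorithm and its factorization

**Algorithm 3.1** [5, Algorithm 3.1] Let $\delta\in\,]0,1[$ and $x_0\in\mathcal H$. Given $x_n$, proceed as follows, assigning the value $1$ to a quotient whose numerator is $0$.

① Choose $\mathrm i(n)\in I'$ and set $z_n=P_{\mathrm i(n)}x_n$.

② Choose a nonempty finite set $I_n\subset I$. For $i\in I_n$, choose $T_{i,n}\in\mathfrak T$ with $\operatorname{Fix}T_{i,n}=S_i$, taking $T_{i,n}=P_i$ if $i\in I'$.

③ Choose weights $(\omega_{i,n})_{i\in I_n}$ in $[0,1]$ with sum $1$, such that some index attaining
$$e_n=\max_{i\in I_n}\|T_{i,n}z_n-z_n\|$$
has weight at least $\delta$. Set
$$u_n=\sum_{i\in I_n}\omega_{i,n}(T_{i,n}z_n-z_n),\qquad\sigma_n=\sum_{i\in I_n}\omega_{i,n}\|T_{i,n}z_n-z_n\|^2.$$

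④ Set $L_n=\sigma_n/\|u_n\|^2$ and $r_n=z_n+L_nu_n$.

⑤ Set $K_n=\|r_n-z_n\|^2/\|P_{\mathrm i(n)}r_n-z_n\|^2$, choose $\chi_n\in\,]0,K_n]$, and set $t_n=z_n+\chi_n(P_{\mathrm i(n)}r_n-z_n)$.

⑥ Choose $\rho_n\in\,]0,2[$ and set $x_{n+1}=x_n+\rho_n(t_n-x_n)$.

In [5] these steps are written with operators $R_n$ and $T_n$, of which we have kept only the values that enter the orbit. In the notation used there,

$$r_n=R_nP_{\mathrm i(n)}x_n,\qquad t_n=T_nx_n,\qquad\chi_n=\kappa_n(x_n),\qquad K_n=K(x_n,S_{\mathrm i(n)},R_n).$$

**Proposition 3.2** *At each iteration of Algorithm 3.1, $L_n$ and $K_n$ are well defined and at least $1$. Set $\lambda_n=\rho_n\chi_n/K_n\in\,]0,\rho_n]$. There is a set $H_n\supset S$, which is a closed half-space or $\mathcal H$, such that*

$$\begin{aligned}x_{n+1/2}&:=x_n+\rho_n(P_{\mathrm i(n)}x_n-x_n),\\ x_{n+1}&\;=x_{n+1/2}+\lambda_n(P_{H_n}x_{n+1/2}-x_{n+1/2}).\end{aligned} \tag{3.1}$$

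*The two displacements in (3.1) are orthogonal, and*

$$d_{H_n}^2(x_{n+1/2})=K_n\|r_n-z_n\|^2. \tag{3.2}$$

*Proof.* Let $U=S_{\mathrm i(n)}-S_{\mathrm i(n)}$ and define

$$v_n=P_Uu_n,\qquad H_n=\{h\in\mathcal H\mid\langle h-z_n\mid v_n\rangle\ge\sigma_n\}.$$

If $y\in S$, then $y-z_n\in U$, so (2.1) gives

$$\langle y-z_n\mid v_n\rangle=\langle y-z_n\mid u_n\rangle=\sum_{i\in I_n}\omega_{i,n}\langle y-z_n\mid T_{i,n}z_n-z_n\rangle\ge\sigma_n.$$

Thus $S\subset H_n$. As $S\neq\varnothing$, the equality $v_n=0$ forces $\sigma_n=0$. On the other hand, $\|v_n\|^2\le\|u_n\|^2\le\sigma_n$ by convexity of $\|\cdot\|^2$. These three numbers are therefore all zero or all positive. Since $P_{\mathrm i(n)}r_n-z_n=L_nv_n$ by (2.2), in either case $L_n$ and $K_n$ are well defined, are at least $1$, and satisfy

$$\sigma_n=L_n\|u_n\|^2,\qquad\|u_n\|^2=K_n\|v_n\|^2. \tag{3.3}$$

By (2.2), $x_{n+1/2}-z_n=(1-\rho_n)(x_n-z_n)$ is orthogonal to $v_n$. Hence (2.3) and (3.3) yield

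$$P_{H_n}x_{n+1/2}-x_{n+1/2}=K_nL_nv_n. \tag{3.4}$$

This also holds when $v_n=0$, for then $H_n=\mathcal H$. Steps ⑤ and ⑥ give $x_{n+1}-x_{n+1/2}=\rho_n\chi_nL_nv_n$, which is $\lambda_n$ times (3.4). This proves (3.1). The first displacement lies in $U^\perp$ and the second in $U$. Finally, the squared norm of (3.4) is $K_nL_n^2\|u_n\|^2=K_n\|r_n-z_n\|^2$. $\square$

### 3.2 Convergence analysis

The following is [5, Condition 3.2], except that item (iii) is required only of the orbit under consideration.

**Condition 3.3**

(i) For some $\varepsilon\in\,]0,1[$ and all $n\in\mathbb N$, we have $\varepsilon\le\rho_n\le2-\varepsilon$ and $\chi_n\ge\varepsilon$.

(ii) For each $i\in I$ there is an integer $M_i\ge1$ such that any $M_i$ consecutive iterations include an iteration $k$ with $i\in\{\mathrm i(k)\}\cup I_k$.

(iii) Whenever $i\in I\smallsetminus I'$, $y\in\mathcal H$, and $(p_n)_{n\in\mathbb N}$ is strictly increasing in $\mathbb N$,
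$$\Big[\,i\in\bigcap_{n\in\mathbb N}I_{p_n},\quad z_{p_n}\rightharpoonup y,\quad T_{i,p_n}z_{p_n}-z_{p_n}\to0\,\Big]\quad\Rightarrow\quad y\in S_i.$$

**Theorem 3.4** [5, Theorem 3.3] *Every orbit $(x_n)_{n\in\mathbb N}$ of Algorithm 3.1 has the following properties.*

(i) $(\forall y\in S)(\forall n\in\mathbb N)\ \ \|x_{n+1}-y\|\le\|x_n-y\|$.

(ii) $\sum_{n\in\mathbb N}\rho_n(2-\rho_n)\|z_n-x_n\|^2<+\infty$.

(iii) $\sum_{n\in\mathbb N}\rho_n\chi_n(2-\rho_n\chi_n/K_n)\|r_n-z_n\|^2<+\infty$.

(iv) $\sum_{n\in\mathbb N}\rho_n(2-\rho_n)\|t_n-x_n\|^2<+\infty$.

(v) $\sum_{n\in\mathbb N}(2-\rho_n)\|x_{n+1}-x_n\|^2<+\infty$.

(vi) *Under Condition 3.3, $(x_n)_{n\in\mathbb N}$ converges weakly to a point in $S$.*

*Proof.* (i)–(iii): By (3.2), the terms of the series in (ii) and (iii) are the nonnegative numbers

$$\alpha_n=\rho_n(2-\rho_n)d_{S_{\mathrm i(n)}}^2(x_n)\quad\text{and}\quad\beta_n=\lambda_n(2-\lambda_n)d_{H_n}^2(x_{n+1/2}).$$

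Lemma 2.2, applied to each line of (3.1), gives

$$(\forall y\in S)\quad\|x_{n+1}-y\|^2\le\|x_n-y\|^2-\alpha_n-\beta_n. \tag{3.5}$$

This proves (i), and summation proves (ii) and (iii).

(iv)&(v): The displacements in (3.1) are orthogonal, so

$$\|x_{n+1}-x_n\|^2=\frac{\rho_n}{2-\rho_n}\alpha_n+\frac{\lambda_n}{2-\lambda_n}\beta_n. \tag{3.6}$$

Since $\lambda_n\le\rho_n$, it follows that

$$\rho_n(2-\rho_n)\|t_n-x_n\|^2=\frac{2-\rho_n}{\rho_n}\|x_{n+1}-x_n\|^2\le\alpha_n+\beta_n.$$

This gives (iv). Multiplying by $\rho_n<2$ gives (v).

(vi): We have $\|r_n-z_n\|^2=L_n\sigma_n\ge\sigma_n\ge\delta e_n^2$ and $2-\lambda_n\ge2-\rho_n\ge\varepsilon$. Hence $\alpha_n\ge\varepsilon^2\|z_n-x_n\|^2$ and $\beta_n\ge\varepsilon^3\delta e_n^2$. Together with (3.6), this shows that

$$z_n-x_n\to0,\qquad e_n\to0,\qquad x_{n+1}-x_n\to0. \tag{3.7}$$

Let $x$ be the weak limit of a subsequence $(x_{k_n})_{n\in\mathbb N}$, and let $j\in I$. By Lemma 2.3, it remains to show that $x\in S_j$.

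By Condition 3.3(ii) and the pigeonhole principle, there is one offset $m\in\{0,\dots,M_j-1\}$ such that $j$ is used at iteration $k_n+m$ for infinitely many $n$. List these iterations in increasing order as $(p_n)_{n\in\mathbb N}$. As $m$ is fixed, (3.7) gives $z_{k_n+m}-x_{k_n}\to0$, and so $z_{p_n}\rightharpoonup x$.

If $j\notin I'$, then $j\in I_{p_n}$ for all $n$ and $\|T_{j,p_n}z_{p_n}-z_{p_n}\|\le e_{p_n}\to0$. Condition 3.3(iii) gives $x\in S_j$.

If $j\in I'$, then $\|P_jz_{p_n}-z_{p_n}\|\le e_{p_n}$: this follows from ② when $j\in I_{p_n}$, and the left side is $0$ when $j=\mathrm i(p_n)$. Thus $S_j\ni P_jz_{p_n}\rightharpoonup x$, and $x\in S_j$ because $S_j$ is weakly closed. $\square$

**Remark 3.5**

(i) Inequality (3.5) is [5, (3.11)]. The factorization replaces its derivation, including the results of [5, Section 2] on which it depends. We never need to know that $R_n$ and $T_n$ are in $\mathfrak T$, or what their fixed points are.

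(ii) The proof of (vi) follows the usual pattern for intermittent controls [2, 3, 7]. Fixing the offset $m$, a standard device, removes the spacing of the subsequence and the Cauchy–Schwarz estimate in [5, (3.22)–(3.23)].

(iii) In [5, Remark 3.4] the authors observe that viewing an iteration as a single relaxed $\mathfrak T$-class step yields (i), (iv), and (v), but apparently not (vi). The factorization shows what that view loses. The second displacement has squared length $\rho_n^2\chi_n^2\|r_n-z_n\|^2/K_n$, and no upper bound on $K_n$ is assumed. The distance to $H_n$ carries a compensating factor $K_n$, so $\beta_n$ controls the residual even when $\lambda_n\to0$.

## 4 Wider relaxations and the two-set case

Algorithm 3.1 ties the two relaxation parameters in (3.1) by $\lambda_n\le\rho_n$. Convergence does not depend on this restriction.

**Corollary 4.1** *In Algorithm 3.1, replace the constraint $0<\chi_n\le K_n$ by $0<\rho_n\chi_n<2K_n$. Then items* (i)–(iii) *of Theorem 3.4 still hold. If Condition 3.3 is satisfied and $\rho_n\chi_n\le(2-\varepsilon)K_n$ for all $n$, then $(x_n)_{n\in\mathbb N}$ converges weakly to a point in $S$.*

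*Proof.* Proposition 3.2 holds with the same proof, except that now $\lambda_n\in\,]0,2[$. Hence (3.5) and (3.6) hold, and so do (i)–(iii). The proof of (vi) used $\lambda_n\le\rho_n$ only to obtain $2-\lambda_n\ge\varepsilon$, which is now assumed. $\square$

**Remark 4.2** Take $I=\{1,2\}$, $I'=\{1\}$, $S_1=A$, $S_2=B$, $I_n\equiv\{2\}$, $\rho_n\equiv1$, and $x_0\in A$. Then $z_n=x_n$, $L_n=1$, and

$$x_{n+1}=x_n+\chi_n(P_AT_{2,n}x_n-x_n).$$

Under Condition 3.3(iii), Corollary 4.1 gives weak convergence to a point in $A\cap B$ whenever $\varepsilon\le\chi_n\le(2-\varepsilon)K_n$ for all $n$. This is [5, Corollary 4.3]. For $T_{2,n}=P_B$ and $\chi_n=K_n$ we recover (1.3), which is thus the unrelaxed projection $x_{n+1}=P_{H_n}x_n$.
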